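# Accelerated matrix-free trust-region minimization in non-Euclidean norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brás, Martínez, and Raydan proved an $O(\varepsilon^{-2})$ bound for a subspace trust-region method with variable norms. We assume that the gradient and the Hessian are Lipschitz continuous in the norms employed, and we measure stationarity in the dual norm. We give a deterministic method of the same type that needs $O(\varepsilon^{-3/2})$ function and gradient evaluations and $O(\sqrt K\,\varepsilon^{-7/4})$ Hessian-vector products, where $K$ is controlled by a martingale constant of the norms. The constant $K$ is independent of the dimension $n$ for each $\ell_q$ or Schatten $q$-norm with $1<q<\infty$, and it is $O(\log n)$ for the sup-norm. Thus the Euclidean exponent $7/4$ persists in norms for which the Euclidean rate of convex acceleration is known to be unattainable. For general norms, one step of the method, which involves no evaluations, rests on an existence theorem. For the sup-norm this step is explicit and separable. We also prove that the worst-case deterministic query complexity, over the norms within a factor $\chi$ of the Euclidean one, is $\Theta(\min\{\chi\varepsilon^{-7/4},\varepsilon^{-2}\})$.

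**Keywords:** Smooth unconstrained minimization, subspace minimization, trust-region strategies, non-Euclidean norms, worst-case complexity, martingale inequalities.

## 1 Introduction

This paper deals with the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

in which $f$ is smooth and possibly nonconvex, and $n$ is so large that the Hessian can only be accessed through its products with vectors.

Brás, Martínez, and Raydan [5] proposed to minimize a model of $f$ on a low-dimensional subspace, inside a trust region whose norm may change at each iteration. Their norms satisfy

$$c_{min}\|z\|_2\le\|z\|\le c_{max}\|z\|_2 . \tag{2}$$

Their main complexity result [5, Theorem 2.2] gives a gradient of size $\varepsilon$ after $O(\varepsilon^{-2})$ iterations, with a constant that contains the square of $\chi=c_{max}/c_{min}$. For a sup-norm, which makes their subproblems separable, one has $\chi=\sqrt n$.

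If only the gradient is Lipschitz continuous, the exponent 2 cannot be lowered [8]. With a Lipschitz Hessian, $O(\varepsilon^{-3/2})$ evaluations of $f$ and its full derivatives suffice [22], also with variable or non-Euclidean norms [16, 21]. For matrix-free methods in the Euclidean norm, the order $\varepsilon^{-7/4}$ was reached with logarithmic factors in [2, 7, 10] and without them in [19]. This order was recently shown to be optimal for deterministic [28] and randomized [27] first-order methods. Smaller exponents are available at the price of a power of $n$; see, e.g., [1, 18].

Much less is known when smoothness and stationarity refer to another norm. Steepest descent in that norm takes $O(\varepsilon^{-2})$ steps. Converting the Euclidean results by means of (2) gives $O(\chi^{7/4}\varepsilon^{-7/4})$, which is $O(n^{7/8}\varepsilon^{-7/4})$ for the sup-norm. The usual route through convex acceleration meets an obstacle. On high-dimensional $\ell_q$ balls with $q>2$, the worst-case error of smooth convex minimization after $T$ steps is, up to logarithms, of order $T^{-1-2/q}$ instead of $T^{-2}$ [17]. For the sup-norm this obstacle has been bypassed under additional structure, such as a bilinear saddle-point form [26] or a single diagonal matrix that bounds all the Hessians [12].

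In this work we show that the obstacle does not affect the search for stationary points when the Hessian is also Lipschitz continuous. Our method has the subspace and variable-norm structure of [5]. It takes $O(\varepsilon^{-3/2})$ iterations and $O(\sqrt K\varepsilon^{-7/4})$ Hessian-vector products, without knowledge of the Lipschitz constants. When these constants are known, the second bound is also attained with gradients alone. The factor $\sqrt K$ can always be taken to be at most $\chi$, and it is often far smaller. It is independent of $n$ for $\ell_q$ and Schatten norms with $1<q<\infty$, it is $O(\sqrt{\log n})$ for the sup-norm, and it is $O(\log n)$ for the spectral norm. To our knowledge, for $q>2$ the exponent $7/4$ had not been obtained under these assumptions without a power of $n$. For deterministic methods, we also prove that the exponent is optimal in every norm of sufficiently high dimension, and that the factor $\sqrt K$ cannot be improved in general.

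Several ingredients come from earlier work. Choosing the increments of a path by an online rule is the conversion of Cutkosky, Mehta, and Orabona [11], developed for smooth Euclidean problems in [18, 23]. Our extrapolation is a reflected step, as in [20]. Turning a martingale inequality into a potential function is Burkholder's method [6], which was brought to online learning by Foster, Rakhlin, and Sridharan [15]. The new point is that the Hessian is essentially one fixed matrix inside a trust region. The extrapolation errors can therefore be estimated jointly, and no strongly convex function is needed to absorb them one by one.

Section 2 contains the algorithm and its analysis in terms of an abstract direction rule. In Section 3 we construct such a rule for every norm, and a separable one for the sup-norm. The lower bounds are proved in Section 4. Section 5 collects some final remarks.

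## 2 Main algorithm and its complexity

Given a norm $\|\cdot\|$ on $\mathbb R^n$, we write $B$ for its closed unit ball and $\|\cdot\|_*$ for the dual norm. For a symmetric matrix $H$ we set $\|H\|=\max\{u^THv: u,v\in B\}$.

Let $\mathcal F$ be the set of norms that the algorithm may use; it may consist of a single norm. We assume that $f$ is twice continuously differentiable, that $f(x_0)-\inf f\le\Delta$, and that there are $L_1,L_2>0$ such that

$$\|\nabla^2f(x)\|\le L_1,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le L_2\|x-y\| \tag{3}$$

for all $x,y\in\mathbb R^n$ and all norms in $\mathcal F$. The model at $x$ is $M(s)=\nabla f(x)^Ts+\frac12s^T\nabla^2f(x)s$. By (3) and Taylor's formula,

$$f(x+s)-f(x)\le M(s)+\frac{L_2}{6}\|s\|^3,\qquad \|\nabla f(x+s)-\nabla M(s)\|_*\le\frac{L_2}{2}\|s\|^2. \tag{4}$$

For a sequence of points $u_0,\dots,u_N$ with increments $d_t=u_t-u_{t-1}$, define

$$V(u_0,\dots,u_N)=\max_{\|H\|\le1}\ \sum_{t=1}^{N-1}d_t^THd_{t+1}. \tag{5}$$

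The maximum runs over symmetric matrices. Since $H$ may be replaced by $-H$, it also bounds the absolute value of the sum. Clearly,

$$0\le V(u_0,\dots,u_N)\le\sum_{t=1}^N\|d_t\|^2. \tag{6}$$

The same matrix appears in all the terms of (5), so $V$ can be much smaller than this upper bound.

A *direction rule* is a deterministic procedure that receives vectors $a_1,a_2,\dots$ one at a time and answers each $a_t$ with a point $u_t\in B$. We say that it has *constant* $K\geq 1$ if, for all inputs, all $T\ge1$, and all $u\in B$,

$$\sum_{t=1}^Ta_t^T(u_t-u)+V(0,u_1,\dots,u_T,u)\le K. \tag{7}$$

In this section we suppose that every norm in $\mathcal F$ is equipped with a rule of constant $K$. Rules depend only on the norm, and they will be constructed in Section 3.

The next procedure takes the place of the Lanczos process in [5]. Each call starts the rule afresh.

**Path Algorithm**

Given $x$, a norm and its rule, $\varepsilon>0$, $\delta>0$, and an integer $T\ge1$, **set** $\rho=\delta/T$ and $z_0=u_0=u_{-1}=0$.

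**for** $t=1,\dots,T$

- **compute** $y_t=z_{t-1}+\rho(u_{t-1}-\frac12u_{t-2})$ and $r_t=\nabla M(y_t)$;
- **pass** $a_t=4Kr_t/(\varepsilon T)$ to the rule, and receive $u_t$;
- **set** $z_t=z_{t-1}+\rho u_t$ and $c_t=(z_{t-1}+z_t)/2$.

**end for**

**return** $z=z_T$ and $\bar z=(c_1+\dots+c_T)/T$.

Our first lemma shows that either the model decreases at $z$ or its gradient is small at $\bar z$. We allow errors in $r_t$, which will let us replace products by gradients.

**Lemma 2.1** *Suppose that the Path Algorithm is run with any vectors $r_t$ such that $\|r_t-\nabla M(y_t)\|_*\le\eta$. Then $y_1,\dots,y_T$, $z$, and $\bar z$ have norm at most $\delta$. If $T^2\ge2KL_1\delta/\varepsilon$, then*

$$M(z)+\delta\|\nabla M(\bar z)\|_*\le\frac{\varepsilon\delta}{4}+2\delta\eta. \tag{8}$$

*Proof.* Each of $y_t,z_t,c_t$ is a nonnegative combination of $u_1,\dots,u_t$ whose coefficients add up to at most $t\rho\le\delta$. This gives the first assertion.

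Choose $u_{T+1}\in B$ with $\nabla M(\bar z)^Tu_{T+1}=-\|\nabla M(\bar z)\|_*$. Write $H=\nabla^2f(x)$, $d_t=u_t-u_{t-1}$, and $V=V(0,u_1,\dots,u_{T+1})$. Since $M$ is quadratic,

$$M(z_t)-M(z_{t-1})=\rho\nabla M(c_t)^Tu_t,\qquad \delta\nabla M(\bar z)=\rho\sum_{t=1}^T\nabla M(c_t).$$

Therefore,

$$M(z)+\delta\|\nabla M(\bar z)\|_*=\rho\sum_{t=1}^T\nabla M(c_t)^T(u_t-u_{T+1}). \tag{9}$$

We have $c_t-y_t=\frac\rho2(d_t-d_{t-1})$, so that

$$\nabla M(c_t)=r_t+(\nabla M(y_t)-r_t)+\frac\rho2H(d_t-d_{t-1}).$$

By (7), the first term contributes at most $\frac{\varepsilon\delta}{4K}(K-V)$ to (9). The second contributes at most $2\delta\eta$. For the third, summation by parts with $d_0=0$ gives

$$\frac{\rho^2}2\sum_{t=1}^T(d_t-d_{t-1})^TH(u_t-u_{T+1})=-\frac{\rho^2}2\sum_{t=1}^Td_t^THd_{t+1}\le\frac{\rho^2L_1}2V.$$

The condition on $T$ says that $\rho^2L_1/2\le\varepsilon\delta/(4K)$. Since $V\ge0$, adding the three contributions yields (8). □

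We can now state the trust-region method. It uses neither $L_1$ nor $L_2$, and two-dimensional subspaces are sufficient.

**Algorithm 2.1**

Let $x_0\in\mathbb R^n$, $\varepsilon>0$, $\delta_0>0$, and an integer $p\ge2$ be given. Set $k\leftarrow0$.

**Step 1:** **choose** a norm $\|\cdot\|_k\in\mathcal F$, with dual norm $\|\cdot\|_{k,*}$. Let $M_k$ be the model at $x_k$.

**Step 2:** **run** the Path Algorithm at $x_k$ with $\delta=\delta_k$ and $T=1,2,4,\dots$, until

$$M_k(z)+\delta_k\|\nabla M_k(\bar z)\|_{k,*}\le\varepsilon\delta_k/4. \tag{10}$$

**Step 3:** **choose** a subspace $S_k$ of dimension at most $p$ that contains $\nabla f(x_k)$ and $z$. **Compute** a global minimizer $s_k$ of $M_k(s)$ subject to $s\in S_k$ and $\|s\|_k\le\delta_k$.

**Step 4:** **if** $M_k(s_k)>-\varepsilon\delta_k/4$ and $\|\nabla f(x_k+\bar z)\|_{k,*}\le\varepsilon$, **stop** and **report** $x_k+\bar z$.

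**Step 5:** **if**

$$M_k(s_k)\le-\varepsilon\delta_k/4\quad\text{and}\quad f(x_k+s_k)\le f(x_k)+\tfrac12M_k(s_k), \tag{11}$$

**set** $x_{k+1}=x_k+s_k$ and **choose** $\delta_{k+1}\in[\delta_k,2\delta_k]$; **else set** $x_{k+1}=x_k$ and $\delta_{k+1}=\delta_k/2$. **Update** $k\leftarrow k+1$ and go to Step 1.

Step 2 is finite by Lemma 2.1. The following lemma shows that the radius stays away from zero.

**Lemma 2.2** *At every iteration of Algorithm 2.1,*

$$\delta_k\ge\delta_*\equiv\min\left\{\delta_0,\ \tfrac13\sqrt{\varepsilon/L_2}\right\}.$$

*Proof.* It suffices to show that the radius is not halved when $\delta_k\le\frac23\sqrt{\varepsilon/L_2}$.

If $M_k(s_k)\le-\varepsilon\delta_k/4$, then $L_2\delta_k^3/6\le\varepsilon\delta_k/8\le-M_k(s_k)/2$, and (4) implies (11).

Otherwise, since $z$ is feasible at Step 3, we have $M_k(z)\ge M_k(s_k)>-\varepsilon\delta_k/4$. By (10), $\|\nabla M_k(\bar z)\|_{k,*}<\varepsilon/2$. Then (4) gives

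$$\|\nabla f(x_k+\bar z)\|_{k,*}\le\varepsilon/2+L_2\delta_k^2/2\le\varepsilon,$$

and the algorithm stops. □

Next we bound the sum of all the radii, including those of rejected steps.

**Lemma 2.3** *If iterations $0,\dots,j$ are started, then $\sum_{k=0}^j\delta_k\le2\delta_0+24\Delta/\varepsilon$.*

*Proof.* An iteration that satisfies (11) decreases $f$ by at least $\varepsilon\delta_k/8$. So the radii of these iterations add up to at most $8\Delta/\varepsilon$. At such an iteration $\delta_{k+1}\le\delta_k/2+3\delta_k/2$, and at any other completed iteration $\delta_{k+1}=\delta_k/2$. Hence $\Sigma=\sum_{k=0}^j\delta_k$ satisfies $\Sigma\le\delta_0+\Sigma/2+12\Delta/\varepsilon$. □

These lemmas give the main complexity result.

**Theorem 2.1** *Assume that $f(x_0)-\inf f\le\Delta$, and that every norm in $\mathcal F$ satisfies (3) and has a direction rule of constant $K$. Then Algorithm 2.1 stops after at most*

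$$N_\varepsilon=\frac{2\delta_0+24\Delta/\varepsilon}{\delta_*}$$

*iterations, and reports a point whose gradient is at most $\varepsilon$ in the last dual norm. It uses at most $N_\varepsilon+1$ function evaluations, at most $N_\varepsilon+1$ gradient evaluations, and at most*

$$N_\varepsilon\left(p+4+\frac{7\sqrt{KL_1}}{(L_2\varepsilon)^{1/4}}\right) \tag{12}$$

*Hessian-vector products. If $\varepsilon\le\min\{9L_2\delta_0^2,\Delta/\delta_0\}$, then $N_\varepsilon\le78\Delta L_2^{1/2}\varepsilon^{-3/2}$.*

*Moreover, at the last iteration, $v^T\nabla^2f(x_k)v\ge-\varepsilon/(2\delta_*)$ for all $v\in S_k$ with $\|v\|_k=1$.*

*Proof.* The iteration bound follows from Lemmas 2.2 and 2.3. Each iteration needs at most one new function value. It needs at most one new gradient, either at $x_k+\bar z$ or at an accepted point.

Let $T_k=\sqrt{2KL_1\delta_k/\varepsilon}$. By Lemma 2.1 with $\eta=0$, Step 2 ends with $T\le\max\{1,2T_k\}$. Since $y_1=0$, one run and the test (10) take at most $T+1\le2T$ products. Thus Step 2 takes at most $4+8T_k$ products, and Step 3 takes at most $p$. By Lemmas 2.2 and 2.3,

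$$\sum_k\sqrt{\delta_k}\le\sum_k\delta_k/\sqrt{\delta_*}\le N_\varepsilon\sqrt{\delta_*}.$$

Using $\delta_*\le\frac13\sqrt{\varepsilon/L_2}$ and $8\sqrt{2/3}<7$, we obtain (12). The estimate of $N_\varepsilon$ for small $\varepsilon$ follows by substitution.

Finally, at the last iteration,

$$\delta_k^2\,v^T\nabla^2f(x_k)v=M_k(\delta_kv)+M_k(-\delta_kv)\ge2M_k(s_k)>-\varepsilon\delta_k/2,$$

and $\delta_k\ge\delta_*$. □

We close the section with a version that uses only gradients. From now on we write

$$\Gamma(\varepsilon)=\Delta L_1^{1/2}L_2^{1/4}\varepsilon^{-7/4},\qquad \bar\varepsilon=\min\{L_1^2/L_2,\ L_2^{1/3}\Delta^{2/3}\}.$$

**Corollary 2.1** *Under the hypotheses of Theorem 2.1, fix a norm in $\mathcal F$, and suppose that $L_1$ and $L_2$ are known and $\varepsilon\le\bar\varepsilon$. Then a point with $\|\nabla f(x)\|_*\le\varepsilon$ can be found deterministically with at most $21\sqrt K\,\Gamma(\varepsilon)$ gradient evaluations and no other access to $f$.*

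*Proof.* Fix $\delta=\frac13\sqrt{\varepsilon/L_2}$ and $T=\lceil\sqrt{2KL_1\delta/\varepsilon}\,\rceil$. Run the Path Algorithm at $x$ with $r_t=\nabla f(x+y_t)$. The bound $\|y_t\|\le\delta$ does not depend on the vectors $r_t$, so (4) allows us to take $\eta=L_2\delta^2/2$. By (4) and (8),

$$f(x+z)-f(x)+\delta\|\nabla f(x+\bar z)\|_*\le\frac{\varepsilon\delta}4+\frac53L_2\delta^3\le\frac{\varepsilon\delta}2.$$

If $\|\nabla f(x+\bar z)\|_*\le\varepsilon$, we stop. Otherwise we replace $x$ by $x+z$, which decreases $f$ by at least $\varepsilon\delta/2$, and repeat.

There are at most $1+6\Delta L_2^{1/2}\varepsilon^{-3/2}$ rounds, each with at most $2+\sqrt{KL_1}(L_2\varepsilon)^{-1/4}$ gradients. As $\varepsilon\le\bar\varepsilon$ and $K\ge1$, the product is at most $21\sqrt K\,\Gamma(\varepsilon)$. □

## 3 Direction rules and a separable implementation

It remains to construct rules with small constants. We begin with one that exploits only (2).

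**Lemma 3.1** *Assume (2), and let $u_0=0$. The rule that takes $u_t$ as the Euclidean projection of $u_{t-1}-a_t/(2c_{max}^2)$ onto $B$ has constant $\chi^2$.*

*Proof.* The optimality condition of the projection gives, for $u\in B$,

$$a_t^T(u_t-u)\le c_{max}^2\left(\|u-u_{t-1}\|_2^2-\|u-u_t\|_2^2-\|u_t-u_{t-1}\|_2^2\right).$$

Put $u_{T+1}=u$. By (2), the sum over $t\le T$ is at most $\chi^2-\sum_{t=1}^{T+1}\|u_t-u_{t-1}\|^2$. Now apply (6). □

### 3.1 A rule for every norm

All martingales below have finitely many steps and are defined on finite probability spaces. The *martingale constant* of a norm is

$$\kappa=\sup\left\{\mathbb E\,V(m_0,\dots,m_N):\ m_0,\dots,m_N\text{ is a martingale with values in }B\right\}. \tag{13}$$

Martingale increments are orthogonal in the Euclidean mean square. So (2) and (6) give $\kappa\le\chi^2$, and in particular $\kappa$ is finite.

For $u_1,\dots,u_t\in B$ define the potential

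$$U(u_1,\dots,u_t)=\sup\ \mathbb E\,V(0,u_1,\dots,u_t,m_1,\dots,m_N). \tag{14}$$

The supremum runs over all $N\ge0$ and all martingales $m_0,\dots,m_N$ with $m_0=u_t$ and values in $2B$. The larger ball serves to make $U$ continuous. The next lemma lists the properties that we need.

**Lemma 3.2** *The potential (14) has the following properties.*

1. *$U(u_1)\le3+4\kappa$ and $U(u_1,\dots,u_t)\ge V(0,u_1,\dots,u_t)$.*
2. *For each $t$, $U$ is finite and continuous on $B^t$.*
3. *If $u_t=\sum_i\lambda_iv_i$ is a convex combination of points of $B$, then*
$$\sum_i\lambda_iU(u_1,\dots,u_t,v_i)\le U(u_1,\dots,u_t).$$

*Proof.* Each term of (5) is attached to an interior point of the sequence, namely the point shared by its two increments. In (14), the terms attached to $m_1,\dots,m_{N-1}$ have a sum bounded in absolute value by $V(m_0,\dots,m_N)$. By scaling, the expectation of this quantity is at most $4\kappa$. There are at most $t$ other terms, and their increments have norm at most 3. Hence $U$ is finite.

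For $t=1$ the only other term is $u_1^TH(m_1-u_1)\le3$. This proves the first inequality of item 1. The second follows by taking $N=0$.

For item 2, let $u_i'\in B$ satisfy $\|u_i'-u_i\|\le\theta\le1$ for all $i$. Given a martingale admissible in (14), put

$$m_j'=u_t'+(1-\theta)(m_j-u_t)=(1-\theta)m_j+\theta u_t+(u_t'-u_t).$$

This martingale starts at $u_t'$ and stays in $2B$. Fix $H$ with $\|H\|\le1$, and pass from the original sequence to the primed one. The terms attached to $m_1,\dots,m_{N-1}$ are multiplied by $(1-\theta)^2$, so their sum changes by at most $2\theta V(m_0,\dots,m_N)$. In each other term the increments change by at most $3\theta$, so the term changes by at most $18\theta$. Maximizing over $H$, taking expectations and suprema, and exchanging the roles of the two sequences, we get

$$|U(u_1,\dots,u_t)-U(u_1',\dots,u_t')|\le(8\kappa+18t)\theta.$$

For item 3, move from $u_t$ to $v_i$ with probability $\lambda_i$, and continue with a nearly optimal martingale for $U(u_1,\dots,u_t,v_i)$. The lengths can be made equal by appending constant steps, which do not change $V$. The resulting martingale is admissible for $U(u_1,\dots,u_t)$. □

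We will use Fan's form of the Knaster–Kuratowski–Mazurkiewicz theorem [13]. It concerns closed sets $C(u)\subseteq B$, indexed by $u\in B$. If the convex hull of every finite set $\{v_i\}\subseteq B$ is contained in $\bigcup_iC(v_i)$, then all the sets $C(u)$ have a common point.

**Theorem 3.1** *Every norm on $\mathbb R^n$ has a direction rule of constant $3+4\kappa$.*

*Proof.* Suppose that $u_1,\dots,u_{t-1}$ have been chosen, and let $G_t=a_1+\dots+a_t$. For $u\in B$ define

$$C(u)=\left\{v\in B:\ U(u_1,\dots,u_{t-1},v,u)\le U(u_1,\dots,u_{t-1},v)+G_t^T(u-v)\right\}.$$

These sets are closed by item 2 of Lemma 3.2. Let $v=\sum_i\lambda_iv_i$ be a convex combination of points of $B$. By item 3 and $\sum_i\lambda_iG_t^T(v_i-v)=0$, the inequalities that define the sets $C(v_i)$ hold at $v$ on average. So at least one of them holds. Fan's theorem therefore applies, and the rule selects

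$$u_t\in\bigcap_{u\in B}C(u),$$

for instance the lexicographically smallest point of this compact set.

Fix $T$ and $u\in B$, and write $u_{T+1}=u$. For each $t\le T$ we have $u_t\in C(u_{t+1})$. Adding these $T$ inequalities gives

$$U(u_1,\dots,u_{T+1})-U(u_1)\le\sum_{t=1}^TG_t^T(u_{t+1}-u_t)=\sum_{t=1}^Ta_t^T(u-u_t).$$

By item 1 of Lemma 3.2, this implies (7) with $K=3+4\kappa$. □

### 3.2 Estimates of the martingale constant

A norm has the *unconditional martingale difference* (UMD) property, with exponent $r\in[2,\infty)$ and constant $\beta$, if

$$\mathbb E\Big\|\sum_t\sigma_td_t\Big\|^r\le\beta^r\,\mathbb E\Big\|\sum_td_t\Big\|^r \tag{15}$$

for all martingale difference sequences $(d_t)$ and all fixed signs $\sigma_t=\pm1$. The last item of the following lemma is where the use of a single matrix in (5) matters.

**Lemma 3.3** *The martingale constant satisfies the following estimates.*

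1. *If $a\|z\|'\le\|z\|\le b\|z\|'$ for all $z$, and $\kappa'$ is the constant of $\|\cdot\|'$, then $\kappa\le(b/a)^2\kappa'$.*
2. *If $\frac12\|\cdot\|^2$ is $\mu$-strongly convex with respect to $\|\cdot\|$, then $\kappa\le1/\mu$.*
3. *If (15) holds, then $\kappa\le4\beta^2$.*

*Proof.* In item 1, $\|H\|\le1$ implies $\|H\|'\le b^2$, and $\|m\|\le1$ implies $\|m\|'\le1/a$. The claim follows by homogeneity.

Let $m_0,\dots,m_N$ be a martingale in $B$ with increments $d_t$. In item 2, strong convexity gives $\mu\,\mathbb E\|d_t\|^2\le\mathbb E\|m_t\|^2-\mathbb E\|m_{t-1}\|^2$. We sum over $t$ and apply (6).

For item 3, let $\sigma_1,\dots,\sigma_{N-1}$ be independent uniform signs. For every $H$,

$$\sum_{t<N}d_t^THd_{t+1}=\mathbb E_\sigma\Big(\sum_{t<N}\sigma_td_t\Big)^TH\Big(\sum_{t<N}\sigma_td_{t+1}\Big).$$

Consequently, along every trajectory,

$$V(m_0,\dots,m_N)\le\mathbb E_\sigma\Big\|\sum_{t<N}\sigma_td_t\Big\|\,\Big\|\sum_{t<N}\sigma_td_{t+1}\Big\|.$$

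Without the signs, the two sums are $m_{N-1}-m_0$ and $m_N-m_1$, which have norm at most 2. So, for fixed signs, (15) bounds the root mean square of each factor by $2\beta$. The Cauchy–Schwarz inequality finishes the proof. □

### 3.3 A separable rule for the sup-norm

Theorem 3.1 is an existence result. For $B=[-1,1]^n$ it can be replaced by a closed formula. Superscripts denote coordinates. Set $u_0=0$ and $w_1^i=1/n$, and define

$$u_t^i=\max\left\{-1,\min\left\{1,\ u_{t-1}^i-\frac{a_t^i}{w_t^i}\right\}\right\},\qquad w_{t+1}^i=w_t^i\left(1+\frac{(u_t^i-u_{t-1}^i)^2}{8}\right). \tag{16}$$

Weights that grow with the movement of the iterates were used by Bach and Levy [3] and, coordinatewise, by Ene, Nguyen, and Vladu [12]. We combine them with Grothendieck's inequality (see [24]), whose real constant is less than 2. It states that, if $|u^THv|\le1$ for all $u,v\in[-1,1]^n$, then

$$\Big|\sum_{i,j}H_{ij}\,\xi_i^T\zeta_j\Big|\le2\max_i\|\xi_i\|_2\,\max_j\|\zeta_j\|_2 \tag{17}$$

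for all vectors $\xi_i,\zeta_j$ in a Euclidean space.

**Theorem 3.2** *For the sup-norm, the rule (16) has constant $20\ln n+37$.*

*Proof.* Fix $u\in B$. Write $u_{T+1}=u$, $d_t=u_t-u_{t-1}$, and $\omega=\sum_iw_{T+1}^i$. The optimality conditions of the one-dimensional projections give

$$a_t^T(u_t-u)\le\frac12\sum_iw_t^i\left[(u^i-u_{t-1}^i)^2-(u^i-u_t^i)^2-(d_t^i)^2\right].$$

Sum over $t\le T$. The weights are nondecreasing, their initial sum is 1, and $(u^i-u_t^i)^2\le4$. So the first two terms in brackets contribute at most $\frac12+2(\omega-1)$. Since $w_t^i(d_t^i)^2=8(w_{t+1}^i-w_t^i)$, the last term contributes $-4(\omega-1)$. Thus

$$\sum_{t=1}^Ta_t^T(u_t-u)\le\frac52-2\omega. \tag{18}$$

We have $(d_t^i)^2/8\le1/2$, and $\ln(1+s)\ge4s/5$ on $[0,1/2]$. Hence

$$\sum_{t=1}^T(d_t^i)^2\le10\ln(nw_{T+1}^i)\le10\ln(n\omega).$$

Apply (17) with $\xi_i=(d_1^i,\dots,d_T^i)$ and $\zeta_j=(d_2^j,\dots,d_{T+1}^j)$. As $(d_{T+1}^j)^2\le4$, we obtain

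$$V(0,u_1,\dots,u_{T+1})\le8+20\ln(n\omega).$$

Adding (18) and using $20\ln\omega-2\omega\le20\ln10-20<26.1$ proves the theorem. □

With this rule, the Path Algorithm stores a fixed number of vectors and performs $O(n)$ operations per step, apart from the product or gradient.

A fixed change of Euclidean metric would not give the same result. For example, $f(x)=\ln\sum_i(e^{x^i}+e^{-x^i})$ satisfies (3) in the sup-norm with absolute constants. For $n\ge2$, each diagonal entry of its Hessian has supremum at least $1/4$. So any matrix $D$ that dominates all its Hessians has $\max_{s\in B}s^TDs\ge\operatorname{tr}D\ge n/4$.

We now collect the consequences for specific norms. For matrix variables, $n$ denotes the number of entries.

**Corollary 3.1** *Assume (3) and $f(x_0)-\inf f\le\Delta$, and let $n\geq 8$. Theorem 2.1 and Corollary 2.1 hold with the following values of $\sqrt K$, where the hidden constants are absolute.*

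| Norm | $\sqrt K$ | Rule |
|---|---|---|
| any norm satisfying (2) | $\chi$ | Lemma 3.1 |
| any norm satisfying (15) | $O(\beta)$ | Theorem 3.1 |
| $\ell_q$ or Schatten $q$, $1<q\le2$ | $O((q-1)^{-1/2})$ | Theorem 3.1 |
| $\ell_q$ or Schatten $q$, $2\le q<\infty$ | $O(q)$ | Theorem 3.1 |
| $\ell_1$ or nuclear | $O(\sqrt{\ln n})$ | Theorem 3.1 |
| spectral | $O(\ln n)$ | Theorem 3.1 |
| sup-norm | $\sqrt{20\ln n+37}$ | (16) |

*Proof.* The first and last rows are Lemma 3.1 and Theorem 3.2. The others follow from Theorem 3.1 and Lemma 3.3, with two published facts about $\ell_q$ and Schatten norms. For $1<q\le2$, the function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex [4]. For $q\ge2$, inequality (15) holds with $r=q$ and $\beta=O(q)$; see [6] for $\ell_q$ (apply the scalar inequality to each coordinate) and [25] for Schatten norms.

For the endpoint norms we use item 1 of Lemma 3.3 with $q=1+1/\ln n$ or $q=\ln n$. In both cases $b/a\le e$. □

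## 4 Worst-case examples

In this section a *query* is a pair $(x,v)$, and its answer is $(f(x),\nabla f(x),\nabla^2f(x)v)$. We consider arbitrary deterministic algorithms that know the norm and the constants $L_1,L_2,\Delta$. The reported point counts as a query. A function is *admissible* if it satisfies (3) and $f(0)-\inf f\le\Delta$.

We follow the chain technique of Carmon, Duchi, Hinder, and Sidford [8, 9]. The Euclidean lower bound of order $\varepsilon^{-7/4}$ for gradient queries is due to Zhou [28], who also uses a chain of blocks. We give a complete construction because Theorem 4.2 needs control of truncated test vectors.

Let $T,J\ge1$ be integers. For $y=(y^0,\dots,y^T)\in\mathbb R^{T+1}$, put $\pi_0=y^0$, let $\pi_T$ be the last coordinate of $y$, and put $\pi_j=\sqrt T\,y^j$ for $0<j<T$. Let $A$ be the symmetric tridiagonal matrix of the quadratic form

$$\pi_0^2+T\sum_{j=1}^T(\pi_j-\pi_{j-1})^2. \tag{19}$$

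Then $0\preceq A\preceq5T^2I$. Let $Z=J(T+1)$, and let $\mathbf A$ be block diagonal with $J$ copies of $A$. For $y\in\mathbb R^Z$, denote the first and last coordinates of its $i$-th block by $a_i$ and $b_i$.

Fix smooth nondecreasing functions $\theta$ and $\psi$. We require $\theta=0$ on $(-\infty,1/4]$ and $\theta=1$ on $[1/2,\infty)$. We also require $0\le\psi\le4$, $\psi'=1$ on $[-1,1]$, and $\psi'=0$ outside $[-2,2]$. With the convention $b_0=1$, define

$$\varphi(y)=\frac12y^T\mathbf Ay-\sum_{i=1}^J\theta(b_{i-1})\psi(a_i). \tag{20}$$

Clearly $\varphi(0)-\inf\varphi\le4J$. The terms of the sum depend on disjoint sets of at most two variables. So the second and third derivatives of the sum have Euclidean operator norm at most an absolute constant $C_0$.

A *test vector* is a vector of $\mathbb R^Z$ supported on one block, where it has either $\pi_j=1$ for all $j$ or $\pi_j=1+j/T$ for all $j$. A *truncation* of a vector sets all its coordinates after some index to zero. From (19), every test vector $v$ and every truncation $\tilde v$ of it, including $v$ itself, satisfy

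$$\|v\|_2\le3,\qquad \tilde v^T\mathbf A\tilde v\le2+4T\le6T. \tag{21}$$

The next lemma shows that test vectors detect a large gradient as long as the last coordinate is zero.

**Lemma 4.1** *If $b_J=0$, there is a test vector $v$ with $|\nabla\varphi(y)^Tv|>1/8$.*

*Proof.* Let $v_i$ and $v_i'$ be the two test vectors of block $i$. By (19), $v_i^T\mathbf Ay=a_i$ and $(v_i')^T\mathbf Ay=b_i$. Put $h_i=\theta'(b_i)\psi(a_{i+1})\ge0$ for $i<J$, and $h_J=0$. Then

$$\begin{aligned}\nabla\varphi(y)^Tv_i&=a_i-\theta(b_{i-1})\psi'(a_i)-h_i,\\ \nabla\varphi(y)^Tv_i'&=b_i-\theta(b_{i-1})\psi'(a_i)-2h_i.\end{aligned}$$

Suppose that all these numbers lie in $[-1/8,1/8]$. We show by induction that $b_i\ge1/2$, which is true for $i=0$.

If $b_{i-1}\ge1/2$, then $\theta(b_{i-1})=1$. The first identity gives $a_i\ge-1/8$. Either $a_i>1$, or $\psi'(a_i)=1$ and the same identity gives $a_i\ge7/8$. Subtracting the two identities, we get $b_i\ge a_i+h_i-1/4\ge5/8$. Thus $b_J\ge1/2$, a contradiction. □

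We now hide the coordinates of $\varphi$. Let $F(x)=\varphi(W^Tx)$, where $W$ has orthonormal columns $w_1,\dots,w_Z$.

**Lemma 4.2** *Suppose that, for each $k\le Z$, the unit vector $w_k$ is chosen after the $k$-th query, orthogonal to $w_1,\dots,w_{k-1}$ and to both vectors of each of the first $k$ queries. Then the answer of $F$ to the $k$-th query depends only on $w_1,\dots,w_k$. Consequently, $W$ can be built during the run, and $w_Z^Tx=0$ at the first $Z$ query points.*

*Proof.* At the $k$-th query $(x,v)$, the coordinates of $y=W^Tx$ and of $W^Tv$ with index at least $k$ vanish. Let $j>k$. Since $\mathbf A$ is tridiagonal, the quadratic part of (20) contributes nothing to the $j$-th entries of $\nabla\varphi(y)$ and $\nabla^2\varphi(y)W^Tv$.

If a term $\theta(b_{i-1})\psi(a_i)$ involves coordinate $j$, then $i\ge2$ and $b_{i-1}$ has index at least $k$. So this term vanishes identically near $y$. Hence both $j$-th entries are zero, and the answer does not involve $w_j$. □

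If the algorithm stops earlier, we repeat its output as the remaining queries. At most $3Z-1$ orthogonality conditions are imposed on each $w_k$.

Both lower bounds use the same scaling. Set

$$\tau=\sqrt{56C_0\varepsilon/L_2},\qquad \Lambda=\frac{L_1\tau}{56(5+C_0)\varepsilon},\qquad J=\left\lfloor\frac{\Delta}{224\,\varepsilon\tau}\right\rfloor. \tag{22}$$

There is an absolute constant $c_0\in(0,1]$ such that $\varepsilon\le c_0\bar\varepsilon$ implies $\Lambda\ge1$ and $J\ge1$. In that case, up to absolute factors,

$$J\sqrt\Lambda\asymp\Gamma(\varepsilon),\qquad J\Lambda\asymp\Delta L_1\varepsilon^{-2}. \tag{23}$$

Suppose that a function $\Phi$ has the following properties in the norm under consideration:

- **(P1)** $\Phi(0)-\inf\Phi\le4J$, and the Hessian of $\Phi$ is bounded by $(5+C_0)\Lambda$ and is $C_0$-Lipschitz.
- **(P2)** $\|\nabla\Phi\|_*>1/56$ at the first $Z$ query points.

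Then $f(x)=56\varepsilon\tau\,\Phi(x/\tau)$ is admissible, and $\|\nabla f\|_*>\varepsilon$ at the corresponding points. Queries to $f$ and to $\Phi$ simulate each other. So, to prove that more than $Z$ queries are necessary, it suffices to produce such a $\Phi$ for each algorithm.

Our first lower bound says that no norm of high dimension is easier than the Euclidean one.

**Theorem 4.1** *There are absolute constants $c,C>0$ with the following property. Let $\varepsilon\le c_0\bar\varepsilon$. Consider any norm on $\mathbb R^n$ with $n\ge\exp(C\Gamma(\varepsilon))$, or an $\ell_q$ norm with $2\le q\le\infty$ and $n\ge C\Gamma(\varepsilon)$. Then every deterministic algorithm needs at least $c\,\Gamma(\varepsilon)$ queries, on some admissible $f$, to find a point with $\|\nabla f(x)\|_*\le\varepsilon$.*

*Proof.* Take $T=\lfloor\sqrt\Lambda\rfloor$, so that $Z\asymp\Gamma(\varepsilon)$. Dvoretzky's theorem in its quantitative form [14] gives, in every $n$-dimensional normed space, a subspace of dimension at least $c'\ln n$ that is within a factor 2 of a Euclidean space. In $\ell_s$ with $1\le s\le2$, the dimension can be taken to be at least $c'n$. Here $c'>0$ is absolute.

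Applying this to the dual norm, we find a matrix $Q\in\mathbb R^{3Z\times n}$ such that

$$\tfrac12\|g\|_2\le\|Q^Tg\|_*\le\|g\|_2\quad\text{for all }g\in\mathbb R^{3Z}.$$

By duality, $\|Qx\|_2\le\|x\|$. Let $\Phi(x)=F(Qx)$, where $F$ is built on $\mathbb R^{3Z}$ by applying Lemma 4.2 to the queries $(Qx,Qv)$. Since $5T^2\le5\Lambda$, property (P1) holds. By Lemma 4.1 and (21), $\|\nabla F\|_2>1/24$ at the first $Z$ queries. This gives (P2). □

By Corollaries 2.1 and 3.1, the dimension-free deterministic complexity is therefore $\Theta(\Gamma(\varepsilon))$ for the $\ell_q$ and Schatten $q$-norms, for each fixed $1<q<\infty$. For the sup-norm with $n\ge C\Gamma(\varepsilon)$, the upper and lower bounds differ by a factor $O(\sqrt{\ln n})$.

Our last theorem determines the worst-case price of the ratio $c_{max}/c_{min}$.

**Theorem 4.2** *There is an absolute constant $c>0$ with the following property. For all $\chi\ge1$ and $\varepsilon\le c_0\bar\varepsilon$, there are a dimension $n$ and a norm with $\|z\|_2\le\|z\|\le\chi\|z\|_2$ for which every deterministic algorithm needs at least*

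$$c\,\min\left\{\chi\,\Gamma(\varepsilon),\ \Delta L_1\varepsilon^{-2}\right\} \tag{24}$$

*queries, on some admissible $f$, to find a point with $\|\nabla f(x)\|_*\le\varepsilon$. Conversely, an absolute multiple of (24) suffices for every norm that satisfies (2) with $c_{max}/c_{min}\le\chi$.*

*Proof.* The upper bound follows from Corollary 2.1 with Lemma 3.1, and from steepest descent, each step of which decreases $f$ by at least $\|\nabla f\|_*^2/(2L_1)$. For $\chi<3$, the lower bound follows from Theorem 4.1 with the Euclidean norm. So let $\chi\ge3$, and take

$$T=\left\lfloor\min\{\Lambda,\ \chi\sqrt\Lambda/3\}\right\rfloor\ge1.$$

By (23), $Z$ has the order of (24).

*The norm.* We use a construction in the spirit of James's tree space. Consider the complete rooted tree of depth $Z$ in which each internal node has $D=108Z^2T^2$ children. The coordinates of $\mathbb R^n$ are indexed by the nodes other than the root. For a branch $\gamma$ from the root to a leaf, let $E_\gamma\in\mathbb R^{n\times Z}$ have as columns the coordinate vectors of its nodes, in order. Define

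$$\|x\|^2=\|x\|_2^2+\frac1\Lambda\max_\gamma\ x^TE_\gamma\mathbf AE_\gamma^Tx. \tag{25}$$

This is a norm, and it does not depend on the algorithm. Moreover,

$$\|x\|_2^2\le\|x\|^2\le(1+5T^2/\Lambda)\|x\|_2^2\le\chi^2\|x\|_2^2.$$

*The function.* We descend one level of the tree after each query. The vectors to which $w_k$ must be orthogonal span a subspace $Y$ of dimension less than $3Z$. The squared Euclidean norms of the projections of all coordinate vectors onto $Y$ add up to $\dim Y$. So some child of the current node has a coordinate vector $e$ whose projection has squared norm at most $3Z/D$.

Move to this child, and let $w_k$ be the normalized projection of $e$ onto $Y^\perp$. Then $\|w_k-e\|_2^2\le12Z/D$. After $Z$ steps we have a branch $\gamma$ such that

$$\|W-E_\gamma\|_2\le\sqrt{12Z^2/D}=\frac1{3T}. \tag{26}$$

Take $\Phi=F$.

*Verification of (P1).* By (25), (26), and $\mathbf A\preceq5T^2I$,

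$$x^TW\mathbf AW^Tx\le2x^TE_\gamma\mathbf AE_\gamma^Tx+2\|x\|_2^2\le2\Lambda\|x\|^2.$$

The matrix $W\mathbf AW^T$ is positive semidefinite, so its norm induced by (25) is at most $2\Lambda$. The bounds $C_0$ for the nonquadratic part remain valid because $\|x\|\ge\|x\|_2$. This proves (P1).

*Verification of (P2).* Let $v$ be a test vector. For every branch $\gamma'$, the vector $E_{\gamma'}^TE_\gamma v$ is a truncation of $v$. Hence (21) and $T\le\Lambda$ give $\|E_\gamma v\|^2\le9+6T/\Lambda\le15$. By (21) and (26),

$$\|(W-E_\gamma)v\|\le\sqrt{1+5T^2}\,/\,T\le\sqrt6.$$

So $\|Wv\|\le7$. At each of the first $Z$ query points, Lemmas 4.1 and 4.2 provide a test vector with $|\nabla F(x)^TWv|>1/8$. Therefore $\|\nabla F(x)\|_*>1/56$. □

The norm (25) has a rule of constant $\chi^2$. So the factor $\sqrt K$ of Section 2 cannot be improved in general, until the bound reaches the order $\varepsilon^{-2}$. In particular, no deterministic method beats that order uniformly over all norms, even with a Lipschitz Hessian.

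## 5 Final remarks

For objectives with Lipschitz gradient and Hessian, we lowered the iteration bound for variable-norm subspace trust-region minimization from $O(\varepsilon^{-2})$ to $O(\varepsilon^{-3/2})$, using $O(\sqrt K\varepsilon^{-7/4})$ Hessian-vector products in total. The geometry enters through a martingale constant, which may remain bounded while the norm-equivalence ratio of [5] grows like a power of $n$.

Our bounds count evaluations and products. The rule of Theorem 3.1 uses none of them, but we make no claim about its arithmetic cost, and we report no numerical experiments. The lower bounds concern deterministic algorithms, and the dimension in Theorem 4.2 is exponentially large.

Three questions remain open: to find an inexpensive rule for the spectral norm, to decide whether the factor $\sqrt{\ln n}$ is necessary for the sup-norm, and to extend Theorem 4.2 to randomized algorithms.
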